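\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]

\title{A Median for Every Norm:\\ Quantiles, Limit Laws and Rank Tests from Generalized Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized sign of a vector is $x/\|x\|$, for a norm of the statistician's choice. Unless the norm is Euclidean, this map is not the gradient of the norm, and the theory of spatial medians does not apply to it. We show that the equation $\BE[(\theta-X)/\|\theta-X\|]=u$ nevertheless gives a theory of quantiles in every separable Banach space. The quantiles always exist, are unique when the support is connected, and are consistently estimated in norm. Under the conditions familiar from Euclidean space, they have a root-$n$ limit law exactly when the signs obey the central limit theorem. For Gaussian scale mixtures, with no moment condition, the sample median attains the optimal Gaussian deviation bound in every norm and dimension, up to an absolute constant. We also prove that the expected sign of a difference of two observations detects a shift at a linear rate, with one constant for all norms and all distributions. This gives a Wilcoxon test and a Hodges--Lehmann estimator whose finite-sample guarantees need no moments, symmetry or density.
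\end{abstract}

\section{Introduction}

The norm in which a location parameter should be estimated or tested depends on the problem. Sparse effects and simultaneous bands call for the supremum norm, densities for the $L_1$ norm, and matrices for the operator norm. Sign and rank methods resist heavy tails and outliers without tuning, but their theory is largely Euclidean.

Majumdar and Chatterjee \cite{MC} proposed to adapt sign tests to other geometries through the \emph{generalized sign} $S(x)=x/\|x\|$. They analyze their statistics by replacing $\|X\|$ with its expectation, under eighth-moment and eigenvalue conditions. Without that approximation, basic questions remain. Their inner-product statistic estimates $|\BE S(X)|_2^2$, so the parameter under test is a root of
\begin{equation}\label{eq:median}
\BE\,\frac{\theta-X}{\|\theta-X\|}=0 .
\end{equation}
Does a root exist, and is it unique? How well can it be estimated? Does a shift of the data always move the expected sign? We answer these questions for all norms at once.

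\paragraph{Related work}
In a Hilbert space, \eqref{eq:median} defines the spatial median. Chaudhuri \cite{Chaudhuri} and Koltchinskii \cite{Kolt} developed the associated quantiles in $\BR^p$. The established extension to Banach spaces is the \emph{geometric median}, which minimizes $\BE(\|X-\theta\|-\|X\|)$ \cite{Kemperman,Minsker,PR}. It uses the derivative of the norm, an element of the dual space, in place of $x/\|x\|$. It may fail to exist in a nonreflexive space \cite{Vesely}, and the standard uniqueness theorem needs strict convexity. Chakraborty and Chaudhuri \cite{CC14} and Romon \cite{Romon} obtained norm consistency under geometric conditions such as uniform convexity, and asymptotic normality in Hilbert spaces. The usual linearization stops there, because a positive Hessian from a space to its dual is invertible only if the space is isomorphic to a Hilbert space. We know of no earlier theory for \eqref{eq:median} with a general norm.

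For the Euclidean norm, the efficiency of signs in high dimensions is studied in \cite{Brown,WPL}; see \cite{Feng} for a recent account and \cite{MS} for dimension-free deviation bounds. Mean estimation in other norms is studied under finite variance in \cite{LM,Aden}.

On the line, Hodges and Lehmann \cite{HL} showed that the Wilcoxon test never loses more than a constant factor to the $t$-test. Efficiencies of spatial rank tests are known in elliptical models \cite{MOT}. Infinite-dimensional versions are treated in \cite{CC15} for smooth norms and in \cite{CD} for Hilbert spaces.

\paragraph{Our contributions}
\begin{itemize}[leftmargin=*]
\item We prove existence, uniqueness, robustness and norm consistency of generalized sign quantiles in every separable Banach space, and find their limit law (Theorems~\ref{thm:exist} and~\ref{thm:clt}). The space need not be reflexive, strictly convex or smooth, so $C[0,1]$ and $L_1$ are covered.

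\item For iid $X,X'$ with any law, in any such space, we prove that
\begin{equation}\label{eq:universal}
\|\BE S(X-X'+h)\|\ \ge\ \frac1{108}\min\Big(1,\frac{\|h\|}{m}\Big)\,\BP(\|X-X'\|\le m)
\end{equation}
for all $h$ and all $m>0$ (Theorem~\ref{thm:univ}). Together with a dimension-free deviation bound (Theorem~\ref{thm:dev}), this gives guarantees for two-sample estimation and testing under an arbitrary noise law (Theorem~\ref{thm:two}).

\item For Gaussian scale mixtures, the sample median attains the Gaussian rate in every norm. For Gaussian data it is asymptotically equivalent to the sample mean whenever the norm concentrates (Theorem~\ref{thm:ell}). By contrast, the geometric median in $\ell_\infty^p$ can have an error of the same order as a single observation (Example~\ref{ex:geo}).
\end{itemize}

Section~\ref{sec:quant} treats a fixed distribution, and Section~\ref{sec:tests} gives bounds that are uniform in the dimension and the norm. The theorems are proved in the Appendix.

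\section{Generalized sign quantiles}\label{sec:quant}

Throughout, $\cX\neq\{0\}$ is a real separable Banach space and $B^*$ is the closed unit ball of its dual. We say that $f\in B^*$ \emph{norms} $h$ if $f(h)=\|h\|$. The letters $c,C$ denote positive absolute constants, $\cI$ denotes an indicator, and $\eps_i$ are independent Rademacher variables.

\paragraph{Formulation}
Put $S(0)=0$. Call $v$ \emph{a sign of} $x$ if $\|v\|\le1$ and $x=\|x\|v$. A nonzero $x$ has the single sign $S(x)$, while every point of the unit ball is a sign of $0$. For $X$ with law $P$ and $\|u\|<1$, define
\[
F(\theta)=\BE S(\theta-X),\qquad Q_P(u)=\big\{\theta:\ \|F(\theta)-u\|\le P\{\theta\}\big\}.
\]
Points of $Q_P(u)$ are \emph{$u$-quantiles}, and points of $Q_P(0)$ are \emph{medians}. Equivalently, $\theta\in Q_P(u)$ if $\theta-X$ has a sign $V$ with $\BE V=u$. We always take $V$ constant on $\{X=\theta\}$, and write $D=\|\theta-X\|$. Sample quantiles are quantiles of the empirical law of iid observations $X_1,\dots,X_n$. The corresponding copies of $(V,D)$ are $(V_i,D_i)$, and $\bar V_n=n^{-1}\sum_iV_i$.

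On the line, $Q_P(u)$ is the usual set of quantiles of order $(1+u)/2$. In a Hilbert space it is the set of spatial quantiles. In general it is equivariant under translations, dilations and linear isometries.

A \emph{double cone with vertex $\theta$} is a set $\{x:|f(x-\theta)|=\|x-\theta\|\}$ with $f\in B^*$. If the norm is strictly convex, every double cone is contained in a line.

\begin{Theorem}\label{thm:exist}
Let $P$ be any probability law on $\cX$, and let $\|u\|<1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $Q_P(u)$ is nonempty and compact. Every median lies in the closed convex hull of the support of $P$.
\item $Q_P(u)$ is a single point if the support of $P$ is connected. The same holds if, for some $\theta\in Q_P(u)$, no double cone with vertex $\theta$ has probability one.
\item If $\BP(\|X-a\|>b)\le\epsilon$ and $2\epsilon<1-\|u\|$, then every $\theta\in Q_P(u)$ satisfies
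\[
\|\theta-a\|\le \frac{b(1+\|u\|)}{1-\|u\|-2\epsilon}.
\]
\item If $P_n\to P$ weakly, $u_n\to u$ and $\theta_n\in Q_{P_n}(u_n)$, then the norm distance from $\theta_n$ to $Q_P(u)$ tends to zero. In particular, this holds almost surely for sample quantiles.
\item If $P$ has no atoms and has support $\cX$, then $F$ is a homeomorphism from $\cX$ onto its open unit ball.
\end{enumerate}
\end{Theorem}

By (iii), the median tolerates any fraction of outliers below $1/2$. The convex hull property distinguishes it from the geometric median. For the three basis vectors of $\ell_1^3$, the geometric median is $0$, whereas \eqref{eq:median} is solved by the centroid. Our median of probability densities is a density, and our median of positive semidefinite matrices is positive semidefinite.

\paragraph{Limit distribution}
Write $N'(x;h)=\lim_{t\downarrow0}(\|x+th\|-\|x\|)/t$. This limit exists for every norm.

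\begin{Theorem}\label{thm:clt}
Let $\theta\in Q_P(u)$. Suppose that $\lambda=\BE D^{-1}<\infty$ and that no double cone with vertex $\theta$ has probability one. Define
\[
\gamma=\inf_{f\in B^*}\BE\,\frac{1-|f(V)|}{D},\qquad
H(h)=\BE\,\frac{h-N'(\theta-X;h)V}{D}.
\]
Then $\gamma>0$, and $H$ is a bi-Lipschitz bijection of $\cX$. For any measurable choice $\hat\theta_n$ of sample $u$-quantile, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Almost surely, $(\gamma-o(1))\|\hat\theta_n-\theta\|\le\|\bar V_n-u\|\le(2\lambda+o(1))\|\hat\theta_n-\theta\|$.
\item $\sqrt n(\hat\theta_n-\theta)$ converges in law in $\cX$ if and only if $\sqrt n(u-\bar V_n)$ does. In that case, with $\mathbb G$ the Gaussian limit of the latter,
\[
\sqrt n(\hat\theta_n-\theta)=H^{-1}\big(\sqrt n(u-\bar V_n)\big)+o_P(1)\ \leadsto\ H^{-1}(\mathbb G).
\]
\item If the norm is G\^ateaux differentiable at $\theta-X$ almost surely, then $H$ is linear, and the limit in (ii) is Gaussian.
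\end{enumerate}
\end{Theorem}

In a Hilbert space the hypotheses are the classical ones: an integrable inverse distance, and a law not carried by a line through $\theta$. The obstruction described in the Introduction is absent because $H$ maps $\cX$ to itself. Since $V$ is bounded, it obeys the central limit theorem in every space of type 2, such as $L_q$ with $2\le q<\infty$ \cite[Chapter 10]{LT}.

\begin{Example}[Curves in the supremum norm]
Let $P$ have full support in $C[0,1]$, and let $\theta$ be its median. Suppose $\BE[(1+[X]^2)/D^2]<\infty$, where $[\cdot]$ is a H\"older seminorm of any positive order. Since $\theta=\lambda^{-1}\BE[X/D]$, we have $[\theta]<\infty$, and hence $\BE[V]^2<\infty$. By the Jain--Marcus theorem \cite{JM}, $V$ obeys the central limit theorem. Thus $\sqrt n(\hat\theta_n-\theta)$ converges in law in the supremum norm. The limit is Gaussian if $|X-\theta|$ almost surely has a unique maximizer. The curve $X$ need not be symmetric or have a mean.
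\end{Example}

\section{Estimates and tests in high dimensions}\label{sec:tests}

\subsection{Two dimension-free inequalities}

For $r>0$, $d\ge0$ and $|y|\le1$, put
\[
\ell_r(d,y)=\frac{r}{d+r}\times\begin{cases}1-|y|,&d\ge r,\\ 1-y,&d<r.\end{cases}
\]
For $\theta\in Q_P(u)$, define the \emph{modulus} $\omega$ and the \emph{noise level} $\delta_n$ by
\[
\omega(r)=\inf_{f\in B^*}\BE\,\ell_r(D,f(V)),\qquad
\delta_n(t)=\rho_n+s\sqrt{t/n}+t/n,
\]
where $\rho_n=\BE\|n^{-1}\sum_i\eps_iV_i\|$ and $s^2=\sup_{f\in B^*}\BE f(V)^2$. The modulus bounds from below the change in the expected sign when $\theta$ moves by $r$.

\begin{Theorem}\label{thm:dev}
Let $P$ be arbitrary, $\theta\in Q_P(u)$, $r>0$ and $t\ge1$. With probability at least $1-e^{-t}$, for all $\theta'$ with $\|\theta'-\theta\|\ge r$ and all signs $V_i'$ of $\theta'-X_i$,
\begin{equation}\label{eq:dev}
\Big\|\frac1n\sum_{i=1}^nV_i'-u\Big\|\ge\frac{\omega(r)}2-C\delta_n(t).
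\end{equation}
If $\omega(r)>2C\delta_n(t)+4\epsilon$, then on this event every sample $u$-quantile is within $r$ of $\theta$, even after at most $\epsilon n$ observations are replaced arbitrarily.
\end{Theorem}

For example, if $\sup_{f\in B^*}\BE|f(V)|\le1-\beta$ and $\BP(D>m)\le\beta/2$, the definition gives $\omega(r)\ge\beta r/(2(m+r))$. Some condition is needed in general, since even on the line a law may have a gap at its median. For a difference of two independent copies, no condition is needed.

\begin{Theorem}\label{thm:univ}
Let $X,X'$ be iid with any law on $\cX$. The modulus of $X-X'$ at its median $0$ satisfies
\[
\omega(r)\ge\frac1{108}\min\Big(1,\frac rm\Big)\,\BP(\|X-X'\|\le m)\qquad\text{for all }r,m>0.
\]
In particular, \eqref{eq:universal} holds.
\end{Theorem}

On the line, this reduces to a comparison between $\BP(|X-X'|<r)$ and $\BP(|X-X'|\le m)$, of the kind proved by Alon and Yuster \cite{AY}. In general the first probability may vanish, and the response of the sign may be spread over all scales between $r$ and $m$. The proof adds up these scales without losing a factor at each one.

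\subsection{One-sample estimation and testing}

Consider the model
\begin{equation}\label{eq:model}
X=\mu+RG,
\end{equation}
where $G$ is a nonzero centered Gaussian vector in $\cX$ with unknown covariance, and $R>0$ is an independent scalar with unknown law. This includes the multivariate Gaussian, $t$ and Cauchy distributions. Let $m_R$ be a median of $R$, and put
\[
M=\BE\|G\|,\qquad \sigma^2=\sup_{f\in B^*}\BE f(G)^2 .
\]
To test $\mu=0$ we use $T_1=\|n^{-1}\sum_iS(X_i)\|$, calibrated by sign flips as in \cite{MC}. The test rejects when the conditional probability of $\|n^{-1}\sum_i\eps_iS(X_i)\|\ge T_1$, given the data, is at most $\alpha$. It has level $\alpha$ for every law symmetric about $0$.

\begin{Theorem}\label{thm:ell}
Assume \eqref{eq:model}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $1\le t\le cn$, then with probability at least $1-e^{-t}$ every sample median satisfies
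\[
\|\hat\theta_n-\mu\|\le C\,m_R\,\frac{M+\sigma\sqrt t}{\sqrt n}.
\]
\item If $1\le t\le cn$ and $\|\mu\|\ge Cm_RM\sqrt{t/n}$, the test of level $e^{-t}$ has power at least $1-2e^{-t}$.
\item Let $\cX$, $\mu$ and $G$ vary with $n$ in any way such that $\sigma/M\to0$. Let the law of $R$ be fixed, with $\BE R^{-1}<\infty$. Writing $X_i=\mu+R_iG_i$,
\[
\Big\|\hat\theta_n-\mu-\frac1{\BE R^{-1}}\cdot\frac1n\sum_{i=1}^nG_i\Big\|=o_P\Big(\frac M{\sqrt n}\Big).
\]
\end{enumerate}
\end{Theorem}

No relation between $n$ and the dimension is assumed. The bound in (i) is optimal up to $C$ for every norm on $\BR^p$ and every covariance. Indeed, when $R=1$ the sample mean is minimax by Anderson's inequality \cite{Anderson}, and the $(1-e^{-t})$-quantile of its error has order $(M+\sigma\sqrt t)/\sqrt n$.

By (iii), robustness has no first-order cost for Gaussian data. If $\BE R^2<\infty$, the efficiency relative to the sample mean is $\BE R^2\,(\BE R^{-1})^2\ge1$. This factor is known for the Euclidean norm \cite{Brown,WPL}, and (iii) shows that it is the same for every norm with $\sigma/M\to0$.

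\begin{Example}[The maximum norm]\label{ex:geo}
Let $X_i\sim N(\mu,I_p)$ in $\ell_\infty^p$, and let $n,p\to\infty$. By (iii), our median has error $(1+o_P(1))\sqrt{2\log p/n}$. By (ii), the test detects a single nonzero coordinate of size $C\sqrt{t\log p/n}$. For fixed $t$, this is the minimax order \cite{Baraud}.

Now let $n\le p^a$ with $a<1/2$ fixed, and let $\tilde\theta$ be any minimizer of $n^{-1}\sum_i\|X_i-\theta\|_\infty$. At $\mu$ this objective equals $(\sqrt2+o_P(1))\sqrt{\log p}$. At the coordinatewise midrange it is at most
\[
\max_{j,i,i'}\tfrac12(X_{ij}-X_{i'j})\le(1+o_P(1))\sqrt{\log(pn^2)},
\]
by a union bound over $N(0,1/2)$ variables. The objective is 1-Lipschitz, so
\[
\|\tilde\theta-\mu\|_\infty\ge\big(\sqrt2-\sqrt{1+2a}-o_P(1)\big)\sqrt{\log p}.
\]
The geometric median is therefore worse by a factor of order at least $\sqrt n$.
\end{Example}

\subsection{The two-sample problem}

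Let $X_1,\dots,X_{n_1}$ and $Y_1-\Delta,\dots,Y_{n_2}-\Delta$ be iid with an arbitrary unknown law $P$, and put $n=\min(n_1,n_2)$. The Hodges--Lehmann estimator $\hat\Delta$ is any median of the $n_1n_2$ differences $Y_j-X_i$. The Wilcoxon statistic is
\[
T_2=\Big\|\frac1{n_1n_2}\sum_{i,j}S(X_i-Y_j)\Big\|.
\]
We calibrate it over all relabelings of the pooled sample, which controls the level when $\Delta=0$. Define
\[
\tau_n=\sup_{\|x_1\|,\dots,\|x_n\|\le1}\BE\Big\|\frac1n\sum_{i=1}^n\eps_ix_i\Big\|.
\]

\begin{Theorem}\label{thm:two}
Let $X,X'$ be iid with law $P$, let $m>0$ satisfy $\BP(\|X-X'\|\le m)\ge1/2$, and let $t\ge1$. Compute $\delta_n(t)$ from $V=S(X-X')$, and put $\eta=\tau_n+\sqrt{t/n}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\delta_n(t)\le c$, then with probability at least $1-e^{-t}$ every choice of $\hat\Delta$ satisfies $\|\hat\Delta-\Delta\|\le Cm\,\delta_n(t)$.
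\item If $\eta\le c$ and $\|\Delta\|\ge Cm\eta$, the permutation test of level $e^{-t}$ has power at least $1-e^{-t}$.
\end{enumerate}
\end{Theorem}

For $t\le n$ we always have $\delta_n(t)\le2\eta$. Both bounds can thus be made to depend on $P$ only through the median distance between two observations.

\begin{Example}[Rates for arbitrary noise]
In a Hilbert space $\tau_n\le n^{-1/2}$, so the error is at most $Cm\sqrt{t/n}$. If $P$ has covariance $\Sigma$ with finite nonzero trace, we may take $m=2\sqrt{\operatorname{tr}\Sigma}$. At any fixed confidence level, the error of $\hat\Delta$ is then at most a constant times the root mean square error of the difference of sample means. This is a finite-sample analogue of the Hodges--Lehmann bound, for all distributions and all dimensions.

In $\ell_\infty^p$, and for $p\times p$ matrices in the operator norm, $\tau_n\le\sqrt{2\log(2p)/n}$. The error and the detectable shift are then at most $Cm\sqrt{(\log p+t)/n}$, once $n\ge C(\log p+t)$.
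\end{Example}

\subsection{Computation}

The tests need only vector sums and evaluations of the norm. The same operations suffice to approximate a median. For $b>0$ put $S_b(x)=x/\max(b,\|x\|)$ and $U(x)=x-bS_b(x)$. If $a_x=\max(b,\|x\|)\ge a_y=\max(b,\|y\|)$, then
\[
U(x)-U(y)=\Big(1-\frac b{a_x}\Big)(x-y)+\frac{b(a_x-a_y)}{a_xa_y}\,y .
\]
Hence $U$ is nonexpansive and $S_b$ is $2/b$-Lipschitz. The map $\theta\mapsto n^{-1}\sum_i[X_i+U(\theta-X_i)]$ is therefore nonexpansive, and it preserves the convex hull of the data. Start in that hull and iterate
\[
\theta_{k+1}=\theta_k-\frac b2\,u_k,\qquad u_k=\frac1n\sum_iS_b(\theta_k-X_i).
\]
For the Euclidean norm this is a damped form of centered clipping \cite{KHJ}. The Krasnosel'ski\u\i--Mann bound of \cite{CSV} gives $\|u_k\|\le2L/(b\sqrt{\pi k})$, where $L$ is the diameter of the data. Once $\|u_k\|<1$, the point $\theta_k$ is an exact $u_k$-quantile of the sample in which observations within $b$ of $\theta_k$ are moved to $\theta_k$. The number of iterations does not depend on the dimension.

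\section{Conclusion}

Generalized signs identify a location parameter and a quantile function in every separable Banach space. Convexity of a loss plays no part. It is replaced by the fact that a shift $h$ moves each sign forward, as measured by any functional that norms $h$.

We have not optimized the constants or studied the procedures numerically, and the best constant in \eqref{eq:universal} is open. The separation in Theorem~\ref{thm:ell}(ii) is the estimation rate. It is the optimal detection rate for the maximum norm, but not for every norm. We have also not addressed for which norms $F$ determines $P$.

\section*{Appendix}
\appendix
\section{Proofs of theoretical results}

The ball $B^*$ is compact and metrizable in the weak$^*$ topology. Every function of $f$ that we optimize below is continuous in this topology. Its extrema are therefore attained, and are measurable when the function is random.

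The first lemma is a quantitative form of the statement that the sign map is accretive in the sense of \cite{Kato}. Its identities also underlie classical inequalities for the distance between normalized vectors; see \cite{Mal}.

\begin{Lemma}\label{lem:sign}
Let $v,v'$ be signs of $x,x+h$, and put $d=\|x\|$ and $d'=\|x+h\|$. Then
\begin{equation}\label{eq:id}
d(v'-v)=h-(d'-d)v',\qquad d'(v'-v)=h-(d'-d)v.
\end{equation}
If $\|h\|\ge r>0$ and $f$ norms $h$, then $f(v')-f(v)\ge\ell_r(d,f(v))\ge0$.
\end{Lemma}

\begin{proof}
Both identities restate $d'v'-dv=h$. Since $\ell_r$ is nondecreasing in $r$, we may take $r=\|h\|$. Put $y=f(v)$. If $d'=0$, then $d=r$ and $y=-1$, and the claim is $f(v')\ge-1$. Otherwise $0<d'\le d+r$ and $|d'-d|\le r$, so the second identity gives $f(v')-y\ge r(1-|y|)/(d+r)$. If $d<r$, then $dy+r>0$, and
\[
f(v')=\frac{dy+r}{d'}\ge\frac{dy+r}{d+r}=y+\frac{r(1-y)}{d+r}.\qedhere
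\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
\emph{Part (iii).} Put $L=\|\theta-a\|$. We may assume $L>b$. If $f$ norms $\theta-a$, then $f(V)\ge(L-b)/(L+b)$ on $\{\|X-a\|\le b\}$. Therefore
\[
\|u\|\ge(1-\epsilon)\frac{L-b}{L+b}-\epsilon,
\]
which rearranges to (iii).

\emph{Compactness.} In the setting of (iv), we show that $(\theta_n)$ is relatively compact and that its limit points lie in $Q_P(u)$. Within this proof, let $X_n\sim P_n$, and let $V_n$ be the sign of $\theta_n-X_n$ with mean $u_n$. By Skorokhod's theorem we may assume $X_n\to X$ almost surely.

The laws $P_n$ are uniformly tight, so $(\theta_n)$ is bounded by (iii). Fix a compact $K_0$ with $P_n(K_0)\ge1/2$ for all $n$. Fix $L>0$ with $\|\theta_n-x\|\le L$ for all $n$ and all $x\in K_0$. Given $\epsilon>0$, take a compact convex $K\supset K_0$ with $P_n(K)\ge1-\epsilon$ for all $n$. If $\theta_n\notin K$, then
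\[
\BE[V_n\cI_{\{X_n\in K\}}]=\lambda_n(\theta_n-z_n),\qquad
\lambda_n=\BE\frac{\cI_{\{X_n\in K\}}}{\|\theta_n-X_n\|}\in\Big[\frac1{2L},\infty\Big),
\]
where $z_n\in K$ is a weighted average of points of $K$. Hence
\begin{equation}\label{eq:compact}
\|\theta_n-z_n-u_n/\lambda_n\|\le2L\epsilon .
\end{equation}
Thus every $\theta_n$ lies within $2L\epsilon$ of the compact set $K+[0,2L]\cdot\{u,u_1,u_2,\dots\}$. Since $L$ does not depend on $\epsilon$, the sequence is totally bounded.

If $\theta_n\to\theta$ along a subsequence, then $V_n\to S(\theta-X)$ on $\{X\ne\theta\}$. By bounded convergence,
\[
\|u-F(\theta)\|=\lim\big\|\BE[V_n\cI_{\{X=\theta\}}]\big\|\le P\{\theta\}.
\]
This proves the assertion and (iv), since empirical laws converge weakly almost surely.

\emph{Part (i).} First let $P$ be atomless and supported in the centered ball of radius $b$ of a finite-dimensional subspace $\cX_0$ containing $u$. Then $F$ maps $\cX_0$ continuously into itself. Choose $L$ with $(L-b)/(L+b)>\|u\|$. By Brouwer's theorem, the map $\theta\mapsto LS_L(\theta+u-F(\theta))$ has a fixed point in the ball of radius $L$ of $\cX_0$. Either $F(\theta)=u$, or $\|\theta\|=L$ and $u-F(\theta)$ is a positive multiple of $\theta$. The second case is impossible, because a functional $f$ norming $\theta$ has $f(F(\theta))\ge(L-b)/(L+b)>f(u)$.

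Every law is a weak limit of such laws: approximate $X$ by simple random vectors, and add a small uniform variable along a fixed direction. The compactness step now shows that $Q_P(u)$ is nonempty. Taking $P_n=P$ shows that it is compact. When $P_n=P$ and $u_n=0$, we may choose $K_0$ and $K$ inside the closed convex hull of the support, and \eqref{eq:compact} places every median in that hull.

\emph{Part (ii).} Let $\theta$ and $\theta+h$ be distinct $u$-quantiles, with signs $V$ and $V'$, and let $f$ norm $h$. Since $\BE[f(V')-f(V)]=0$, Lemma~\ref{lem:sign} forces $f(V')=f(V)\in\{-1,1\}$ almost surely. So $P$ is carried by a double cone with vertex $\theta$. Moreover, $f(V)=1$ implies $f(X)\le f(\theta)$, and $f(V')=-1$ implies $f(X)\ge f(\theta)+\|h\|$. Both events have positive probability because $|f(u)|<1$. Hence the support is disconnected.

\emph{Part (v).} Without atoms, $F$ is continuous and $Q_P(u)=F^{-1}\{u\}$. If $\|F(\theta)\|=1$, a functional norming $F(\theta)$ satisfies $f(\theta-X)\ge0$ almost surely, contrary to full support. So $F$ maps into the open unit ball. It is bijective by (i) and (ii), and its inverse is continuous by (iv).
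\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The infimum defining $\gamma$ is attained, so the cone condition gives $\gamma>0$. Write $H(h)=\lambda h-A(h)$. Since $N'(x;\cdot)$ is 1-Lipschitz,
\[
\|A(h)-A(h')\|\le\|h-h'\|\sup_{f\in B^*}\BE\frac{|f(V)|}D=(\lambda-\gamma)\|h-h'\|.
\]
By Banach's fixed point theorem, $H$ is a bijection with a $1/\gamma$-Lipschitz inverse. It is also $2\lambda$-Lipschitz.

By Theorem~\ref{thm:exist}, $h_n=\hat\theta_n-\theta\to0$ almost surely. Let $\hat V_i$ be signs of $\hat\theta_n-X_i$ with average $u$, and put $\hat D_i=\|\hat\theta_n-X_i\|$. The first identity in \eqref{eq:id} gives $\|\hat V_i-V_i\|\le2\min(1,\|h_n\|/D_i)$. This proves the upper bound in (i). The same identity gives
\begin{equation}\label{eq:expand}
u-\bar V_n=\frac1n\sum_i\frac{h_n-(\hat D_i-D_i)V_i}{D_i}+e_n,\qquad
\|e_n\|\le\frac{2\|h_n\|}n\sum_i\frac{\min(1,\|h_n\|/D_i)}{D_i}.
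\end{equation}
As $\BE[D^{-1}\min(1,\epsilon/D)]\to0$ when $\epsilon\downarrow0$, the strong law gives $e_n=o(\|h_n\|)$ almost surely. The strong law in the separable space $C(B^*)$ gives
\[
\inf_{f\in B^*}\frac1n\sum_i\frac{1-|f(V_i)|}{D_i}\to\gamma .
\]
Applying a functional that norms $h_n$ to \eqref{eq:expand} proves the lower bound in (i).

For (ii), suppose that either sequence converges in law, and put $g_n=\sqrt n\,h_n$. By (i), $\|g_n\|=O_P(1)$. We claim that for each $\eta>0$ there is a compact $K$ with
\begin{equation}\label{eq:tight}
\liminf_n\BP\big(\operatorname{dist}(g_n,K)\le\eta\big)\ge1-\eta .
\end{equation}
This is clear if $g_n$ converges in law. In the other case, put $\lambda_n=n^{-1}\sum_iD_i^{-1}\to\lambda$, and write \eqref{eq:expand} as
\[
\lambda_ng_n=\sqrt n(u-\bar V_n)+\frac1n\sum_ib_i\frac{V_i}{D_i}+o_P(1),\qquad |b_i|\le\|g_n\|.
\]
The first term is tight. Choose a simple function $\phi$ with $\BE\|V/D-\phi(X)\|\le\epsilon$. Replacing $V_i/D_i$ by $\phi(X_i)$ changes the second term by at most $(\epsilon+o(1))\|g_n\|$. The resulting term is bounded in probability and lies in a fixed finite-dimensional subspace, so it is tight. Taking $\epsilon$ small proves \eqref{eq:tight}.

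Now define
\[
H_n(g)=\frac1n\sum_i\frac{g-\sqrt n\,\big(\|\theta-X_i+g/\sqrt n\|-D_i\big)V_i}{D_i}.
\]
For fixed $g$, the difference quotients are bounded by $\|g\|$ and converge to $N'(\theta-X_i;g)$. Dominated convergence and the law of large numbers give $H_n(g)\to H(g)$ in probability. Also, $H_n$ is $2\lambda_n$-Lipschitz. Using a finite net of $K$ in \eqref{eq:tight}, we get $H_n(g_n)-H(g_n)=o_P(1)$. Thus \eqref{eq:expand} becomes
\[
\sqrt n(u-\bar V_n)=H(g_n)+o_P(1),
\]
and (ii) follows because $H$ is bi-Lipschitz. Under the hypothesis of (iii), $N'(\theta-X;\cdot)$ is almost surely linear, and hence so is $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dev}]
We may assume $\omega=\omega(r)>0$. Write $P_n$ for the empirical average, and set
\[
\ell_f=\ell_r(D,f(V)),\qquad g_f=f(V)+\frac{\omega}{P\ell_f}\,\ell_f,\qquad
Z=\sup_{f\in B^*}\big((P-P_n)g_f\big)_+ .
\]
Here $0\le\ell_f\le2$ and $0<\omega/P\ell_f\le1$. Thus $Pg_f=f(u)+\omega$, $|g_f|\le3$ and $Pg_f^2\le2s^2+4\omega$. If $f$ norms $\theta'-\theta$, Lemma~\ref{lem:sign} gives
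\begin{equation}\label{eq:Z}
\Big\|\frac1n\sum_iV_i'-u\Big\|\ge P_ng_f-f(u)\ge\omega-Z .
\end{equation}

The function $\ell_r(d,\cdot)$ is 1-Lipschitz. By symmetrization and the one-sided contraction inequality \cite[Chapter 11]{BLM}, both $\BE\sup_f(P-P_n)\ell_f$ and $\BE\|\bar V_n-u\|$ are at most $2\rho_n$. Let $f_0$ attain $P\ell_{f_0}=\omega$. The negative part of $\sup_f(P-P_n)\ell_f$ is at most $|(P-P_n)\ell_{f_0}|$, whose mean is at most $\sqrt{2\omega/n}$. Therefore
\[
\BE Z\le4\rho_n+\sqrt{2\omega/n}.
\]
Talagrand's inequality for bounded empirical processes \cite[Chapter 12]{BLM} shows that $Z\le2\BE Z+C\sqrt{(s^2+\omega)x/n}+Cx/n$ with probability at least $1-e^{-x}$, for each $x>0$. Integrating the tail gives
\begin{equation}\label{eq:moment}
(\BE Z^t)^{1/t}\le C\big(\delta_n(t)+\sqrt{\omega t/n}\big).
\end{equation}
By Markov's inequality, $Z\le e(\BE Z^t)^{1/t}$ with probability at least $1-e^{-t}$. By the arithmetic--geometric mean inequality, this bound is at most $\omega/2+C\delta_n(t)$. Now \eqref{eq:Z} gives \eqref{eq:dev}.

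At a $u$-quantile $\theta'$ of the altered sample, the original sample has signs $V_i'$ whose average is within $2\epsilon$ of $u$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Since $\omega$ is nondecreasing, we may assume $r\le m$. Fix $f\in B^*$, and put $d=\|X-X'\|$ and $a=|f(X)-f(X')|\le d$. By symmetry of $X-X'$, the expectation in the definition of $\omega(r)$ equals $\BE k$, where
\[
k=\frac r{d+r}\quad\text{if }d<r,\qquad k=\frac r{d+r}\Big(1-\frac ad\Big)\quad\text{if }d\ge r.
\]
We have $k\ge0$, and
\begin{equation}\label{eq:k}
k\ge\frac r{2(d+r)}\qquad\text{whenever }d<r\text{ or }a\le d/2 .
\end{equation}

Put $t_j=2^{j-1}r$, and choose $J\ge1$ with $3m/2\le t_J<3m$. Fix $z\in\BR$. At level $j$, partition the line into the intervals $[z+lt_j,z+(l+1)t_j)$, $l\in\mathbb Z$. Let $A_j$ be the set of pairs $(x,x')$ for which $f(x)$ and $f(x')$ lie in the same interval of level $j$. These sets increase with $j$. Put $B_j=A_j\setminus A_{j-1}$ and
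\[
\Phi_j=\BE\big[\min(1/t_j,\,8/d)\,\cI_{A_j}\big],
\]
with the convention $8/0=\infty$. We shall show that $\Phi_J\le24\,\BE k/r$.

\emph{The finest level.} On $A_0$ we have $a<r/2$, so \eqref{eq:k} applies. Since $\min(2/r,8/d)\le10/(d+r)$,
\begin{equation}\label{eq:base}
\Phi_0\le\frac{20}r\,\BE[k\,\cI_{A_0}].
\end{equation}

\emph{Close pairs.} Fix $j\ge1$ and write $t=t_j\ge r$. We claim that
\begin{equation}\label{eq:graph}
\BP(B_j,\ d\le2t)\le\BP(A_{j-1},\ d\le4t).
\end{equation}
Write $x\sim y$ if $(x,y)\in B_j$ and $\|x-y\|\le2t$. This relation is symmetric. Put
\[
\nu(x)=P\{y:y\sim x\},\qquad \pi(x)=P\{x':(x,x')\in A_{j-1},\ \|x-x'\|\le4t\}.
\]
If $x\sim y\sim x'$, then $\|x-x'\|\le4t$. Also, $f(x)$ and $f(x')$ lie in the same half of an interval of level $j$, namely the half not containing $f(y)$. Hence $\nu(y)\le\pi(x)$ whenever $x\sim y$. Almost every related pair has $\nu(x)\nu(y)>0$. Averaging over $y\sim x$ and then using symmetry,
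\begin{align*}
\int\pi\,dP&\ge\iint_{x\sim y}\frac{\nu(y)}{\nu(x)}\,dP(y)\,dP(x)\\
&=\frac12\iint_{x\sim y}\Big(\frac{\nu(y)}{\nu(x)}+\frac{\nu(x)}{\nu(y)}\Big)dP(y)\,dP(x)\ \ge\ \iint_{x\sim y}dP(y)\,dP(x).
\end{align*}
This is \eqref{eq:graph}.

\emph{From one level to the next.} The difference $\min(2/t,8/d)-\min(1/t,8/d)$ is nonnegative, and it equals $1/t$ when $d\le4t$. Thus
\[
\BE\big[\min(1/t,8/d)\,\cI_{A_{j-1}}\big]\le\Phi_{j-1}-\frac1t\,\BP(A_{j-1},\ d\le4t).
\]
On $B_j\cap\{d>2t\}$ we have $a<d/2$ and $d>2r$, so \eqref{eq:k} gives $k\ge r/(3d)$. Thus
\[
\BE\big[\min(1/t,8/d)\,\cI_{B_j}\big]\le\frac1t\,\BP(B_j,\ d\le2t)+\frac{24}r\,\BE[k\,\cI_{B_j}].
\]
Adding these bounds and using \eqref{eq:graph} gives $\Phi_j\le\Phi_{j-1}+(24/r)\,\BE[k\,\cI_{B_j}]$. The sets $A_0,B_1,\dots,B_J$ are disjoint. Together with \eqref{eq:base}, this yields $\Phi_J\le24\,\BE k/r$ for every $z$.

\emph{The coarsest level.} Take $z$ uniform on $[0,t_J)$. A pair with $d\le m$ belongs to $A_J$ with probability at least $1-m/t_J$. Since $1/3<m/t_J\le2/3$,
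\[
\frac{24}r\,\BE k\ge\frac1{t_J}\Big(1-\frac m{t_J}\Big)\BP(d\le m)\ge\frac2{9m}\,\BP(d\le m).
\]
This is the bound on $\omega$. For $h\ne0$, inequality \eqref{eq:universal} follows from Lemma~\ref{lem:sign} with $r=\|h\|$, because $\BE S(X-X')=0$.
\end{proof}

For Theorem~\ref{thm:ell} we use three published facts. Let $W$ be a nonzero centered Gaussian vector, and put $\sigma_W^2=\sup_{f\in B^*}\BE f(W)^2$.
\begin{itemize}[leftmargin=*]
\item Anderson's inequality \cite{Anderson}: $\BP(\|a+W\|\le x)\le\BP(\|W\|\le x)$ for all $a\in\cX$.
\item Talagrand's comparison theorem \cite[Section 8.6]{Ver}: if $Y$ is centered and $\|f(Y)\|_{\psi_2}\le L\|f(W)\|_{L^2}$ for all $f\in\cX^*$, then $\BE\|Y\|\le CL\,\BE\|W\|$.
\item The small-ball inequality of \cite{LO}: if $b$ is the median of $\|W\|$, then $\BP(\|W\|\le yb)\le\frac12(2y)^{b^2/(4\sigma_W^2)}$ for $0<y\le1/2$.
\end{itemize}
Since $|b-\BE\|W\||\le\sigma_W$, the last fact implies
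\begin{equation}\label{eq:small}
\BP(\|W\|\le x)\le(4x/\BE\|W\|)^4\quad\text{for all }x>0,\qquad\text{if }\BE\|W\|\ge8\sigma_W.
\end{equation}

\begin{Lemma}\label{lem:mult}
Let $(w_i,W_i)$ be iid copies of $(w,W)$, where $W$ is centered Gaussian and the real variable $w$ may depend on $W$. Then
\[
\BE\Big\|\sum_{i=1}^n\eps_iw_iW_i\Big\|\le C\sqrt n\,\|w\|_{L^3}\,\BE\|W\| .
\]
\end{Lemma}

\begin{proof}
First let $w=\cI_A$ with $\BP(A)=q>0$. Condition on the $w_i$, and put $N=\sum_iw_i$. The sum consists of $N$ independent copies of a symmetric vector $Y$, distributed as $\eps W$ given $A$. When $\BE f(W)^2>0$,
\[
\BE\exp\Big(\frac{f(Y)^2}{4\,\BE f(W)^2}\Big)\le\frac{\sqrt2}q .
\]
Jensen's inequality gives $\|f(Y)\|_{\psi_2}\le C\sqrt{\log(e/q)}\,\|f(W)\|_{L^2}$ for all $f$. The sum satisfies this bound with a further factor $C\sqrt N$. By the comparison theorem and $\BE N=nq$, its expected norm is at most
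\[
C\sqrt{nq\log(e/q)}\ \BE\|W\|\le C\sqrt n\,q^{2/5}\,\BE\|W\| .
\]
In general we may replace $w$ by $|w|=\int_0^\infty\cI_{\{|w|>x\}}\,dx$. The triangle inequality completes the proof, since $\int_0^\infty\BP(|w|>x)^{2/5}dx\le C\|w\|_{L^3}$.
\end{proof}

\begin{Lemma}\label{lem:gauss}
In model \eqref{eq:model}, $\BE\|\sum_{i=1}^n\eps_iS(\mu+R_iG_i)\|\le C\sqrt n$ for every $\mu$. Also, $\BE f(S(G))^2\le C\sigma^2/M^2$ for every $f\in B^*$.
\end{Lemma}

\begin{proof}
Choose $f_1,\dots,f_4\in B^*$ successively, so that $f_j$ maximizes the conditional variance of $f(G)$ given $f_1(G),\dots,f_{j-1}(G)$. Call this variance $\sigma_j^2$, and put
\[
W=G-\BE[G\mid f_1(G),\dots,f_4(G)].
\]
Then $\sigma_1\ge\dots\ge\sigma_4\ge\sigma_W$. The vector $G-W$ is independent of $W$ and lies in a fixed subspace of dimension at most four. If $W\ne0$, we claim that
\begin{equation}\label{eq:small2}
\BP(\|G\|\le x)\le(8x/\BE\|W\|)^4\qquad\text{for all }x>0.
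\end{equation}
When $\BE\|W\|\ge8\sigma_4$, this follows from Anderson's inequality and \eqref{eq:small}. Otherwise, successive conditioning gives $\BP(\max_j|f_j(G)|\le x)\le(x/\sigma_4)^4$, which also implies it.

Let $\cX_0$ be a subspace of dimension at most five that contains $\mu$ and the values of $G-W$. An Auerbach basis and the Hahn--Banach theorem give a projection $\Pi x=\sum_je_j^*(x)e_j$ onto $\cX_0$, with $\|e_j\|=\|e_j^*\|=1$. Put $S_i=S(\mu+R_iG_i)$. Then $\BE\|\sum_i\eps_i\Pi S_i\|\le5\sqrt n$. Moreover, $\|I-\Pi\|\le6$ and
\[
(I-\Pi)S_i=(I-\Pi)(w_iW_i),\qquad w_i=\|\mu/R_i+G_i\|^{-1}.
\]
If $W=0$, this part vanishes. Otherwise Anderson's inequality and \eqref{eq:small2} give $\|w_i\|_{L^3}\le C/\BE\|W\|$, and Lemma~\ref{lem:mult} proves the first assertion.

The second assertion is immediate if $M<8\sigma$. Otherwise H\"older's inequality and \eqref{eq:small} give
\[
\|f(S(G))\|_{L^2}\le\|f(G)\|_{L^6}\,\big(\BE\|G\|^{-3}\big)^{1/3}\le C\sigma/M.\qedhere
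\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ell}]
The point $\mu$ is a median, with $V=-S(G)$ and $D=R\|G\|$. Put $m=2m_RM$, so that $\BP(D\le m)\ge1/4$. Given $R$, the vector $RG$ has the law of a difference of two iid Gaussian vectors. We apply Theorem~\ref{thm:univ} conditionally and integrate over $R$. Together with Lemma~\ref{lem:gauss}, this gives
\begin{equation}\label{eq:inputs}
\omega(r)\ge\frac{\min(1,r/m)}{432},\qquad \rho_n\le\frac C{\sqrt n},\qquad s\le\frac C{\sqrt\kappa},\qquad\text{where }\kappa=\frac{M^2}{\sigma^2}.
\end{equation}

\emph{Part (i).} For $1\le t\le cn$ with $c$ small, Theorem~\ref{thm:dev} gives
\[
\|\hat\theta_n-\mu\|\le Cm\Big(\frac1{\sqrt n}+\sqrt{\frac t{n\kappa}}+\frac tn\Big)
\]
with probability at least $1-e^{-t}$. This proves (i) if $t\le n/\kappa$.

Suppose instead that $n/\kappa<t\le cn$. Then $\kappa>1/c$, so $s$ and $\rho_n$ are at most $C\sqrt c$. By symmetrization, contraction and the bounded differences inequality, with probability at least $1-e^{-t}$,
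\[
\inf_{f\in B^*}\frac1n\sum_i(1-|f(V_i)|)\,\cI_{\{D_i\le m\}}\ge\frac14-s-2\rho_n-\sqrt{\frac t{2n}}\ge\frac18 .
\]
On this event, Lemma~\ref{lem:sign} shows that $r=\|\hat\theta_n-\mu\|$ satisfies $r/(m+r)\le8\|\bar V_n\|$.

It remains to bound $\|\bar V_n\|$. The map $S_{M/2}$ is $4/M$-Lipschitz, and it multiplies its argument by an even weight of size at most $2/M$. The contraction principle and Gaussian concentration give, with probability at least $1-e^{-t}$,
\[
\Big\|\frac1n\sum_iS_{M/2}(G_i)\Big\|\le\frac2{\sqrt n}+4\sqrt{\frac{2t}{n\kappa}} .
\]
This average differs from $-\bar V_n$ by at most $N/n$, where $N$ counts the indices with $\|G_i\|<M/2$. Each of these events has probability at most $e^{-\kappa/8}$, so $\BE e^{\kappa N/8}\le2^n$. Hence, with probability at least $1-e^{-t}$,
\[
N/n\le16/\kappa\le16\sqrt{t/(n\kappa)}.
\]
On the three events, $\|\bar V_n\|\le C(n^{-1/2}+\sqrt{t/(n\kappa)})\le1/16$, and so $r\le16m\|\bar V_n\|$. In both cases we have the required bound with probability at least $1-3e^{-t}$. Replacing $t$ by $3t$ and adjusting the constants proves (i).

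\emph{Part (ii).} By Lemma~\ref{lem:gauss} and bounded differences, with probability at least $1-e^{-t}$ the conditional mean of $\|n^{-1}\sum_i\eps_iS(X_i)\|$ is at most $Cn^{-1/2}+\sqrt{2t/n}$. Now apply bounded differences to the $\eps_i$. On this event, the test rejects whenever $T_1\ge Cn^{-1/2}+2\sqrt{2t/n}$. Inequality \eqref{eq:dev} at $\theta'=0$, together with \eqref{eq:inputs}, gives
\[
T_1\ge\frac{\min(1,\|\mu\|/m)}{864}-C\sqrt{t/n}
\]
with probability at least $1-e^{-t}$. This exceeds the rejection bound under the stated conditions.

\emph{Part (iii).} Rescale so that $M=1$. Gaussian concentration gives $\|G\|\to1$ in probability, and \eqref{eq:small} then gives $\|G\|^{-1}\to1$ in $L^3$. Therefore $\BE|D^{-1}-R^{-1}|\to0$. So the variables $D^{-1}$ are uniformly integrable for large $n$, and $n^{-1}\sum_iD_i^{-1}\to\BE R^{-1}$ in probability.

By (i), $h_n=\hat\theta_n-\mu$ has norm $O_P(n^{-1/2})$. We use the deterministic expansion \eqref{eq:expand}. Uniform integrability gives $\|e_n\|=o_P(n^{-1/2})$. Next,
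\[
\BE\sup_{f\in B^*}\frac1n\sum_i|f(V_i)|\le s+2\rho_n\to0 .
\]
Truncating $D_i^{-1}$ and using uniform integrability again, we get $\sup_fn^{-1}\sum_i|f(V_i)|/D_i=o_P(1)$. The terms of \eqref{eq:expand} containing $\hat D_i-D_i$ thus contribute $o_P(n^{-1/2})$, and
\[
(\BE R^{-1})\,h_n=\frac1n\sum_i\frac{G_i}{\|G_i\|}+o_P(n^{-1/2}).
\]
Finally, put $w_i=\|G_i\|^{-1}-1$. The vectors $w_iG_i$ are symmetric, so Lemma~\ref{lem:mult} gives $\BE\|n^{-1}\sum_iw_iG_i\|=o(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By symmetry, assume $n=n_1\le n_2$. The law of $Y_1-X_1$ has median $\Delta$. By Theorem~\ref{thm:univ}, its modulus satisfies $\omega(r)\ge r/(216m)$ for $r\le m$.

We use Hoeffding's averaging argument \cite{Hoeffding}. The empirical law of all the differences is the average, over injections $\pi:\{1,\dots,n\}\to\{1,\dots,n_2\}$, of the empirical laws of the iid samples $(Y_{\pi(i)}-X_i)_{i\le n}$. The variable $Z$ in the proof of Theorem~\ref{thm:dev} is a convex function of the empirical law. By Minkowski's inequality, \eqref{eq:moment} holds for the full set of differences, and hence so does \eqref{eq:dev}. Taking $r=C'm\,\delta_n(t)$, with $C'$ a large absolute constant and $c\le1/C'$, proves (i).

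For (ii), use $\delta_n(t)\le2\eta$ and take $r=C'm\eta$ and $\theta'=0$. For $C'$ large, \eqref{eq:dev} gives $T_2\ge4\eta$ with probability at least $1-e^{-t}$. It remains to show that the permutation probability of $\{T_2\ge4\eta\}$ is always at most $e^{-t}$.

Let $z_1,\dots,z_N$ be the pooled data, and put $q_i=N^{-1}\sum_jS(z_i-z_j)$. Then $\|q_i\|\le1$ and $\sum_iq_i=0$. If $I$ is the set of indices assigned to the first group, antisymmetry of $S$ gives
\[
T_2=\frac N{n_2}\Big\|\frac1n\sum_{i\in I}q_i\Big\|\le2\,\Big\|\frac1n\sum_{i\in I}q_i\Big\| .
\]
A continuous convex function of a vector sum has no larger expectation under sampling without replacement than under sampling with replacement \cite{Hoeffding,GN}. With replacement, the norm of the average has mean at most $2\tau_n$ by symmetrization, and it has bounded differences $2/n$. So for uniformly random $I$ and all $\xi>0$,
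\[
\BE\exp\Big(\xi\Big\|\frac1n\sum_{i\in I}q_i\Big\|\Big)\le\exp\Big(2\xi\tau_n+\frac{\xi^2}{2n}\Big).
\]
By Chernoff's bound, the permutation probability of $\{T_2\ge4\tau_n+2\sqrt{2t/n}\}$ is at most $e^{-t}$. This threshold is at most $4\eta$, which proves (ii).
\end{proof}

\end{document}
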